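# Sharp Bounds on Central Moments of Causal Effects from Several Marginal Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

The central moments of the individual causal effect (ICE) measure how a treatment effect varies across individuals. Hashimoto, Kawakami and Tian (2026) bounded them using marginal central moments of the potential outcomes. Their bounds are sharp for one available order, but generally not for several. We solve the problem for orders two, three and four together. The sharp bounds on the ICE variance are determined by the first zeros of two explicit trigonometric polynomials, and one $6\times6$ matrix inequality gives the sharp bounds on the third and fourth moments, the skewness and the kurtosis. For every even $m$, we also find the sharp bounds from order $m$ together with any even order $k\le m/2$. Finally, we settle the case of a single available order $k>m$.

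## 1 Introduction

Experimental reports often give the standard deviation, skewness and kurtosis of each arm without releasing individual records. We ask what these summaries imply about the central moments $\bar\mu^{(m)}$ of the ICE $Y_1-Y_0$.

Kawakami and Tian [2025, 2026] bounded $\bar\mu^{(m)}$ using the full marginal distributions of the potential outcomes (POs). Hashimoto, Kawakami and Tian [2026], henceforth HKT, required only the marginal central moments $(\bar\sigma_1^{(k)},\bar\sigma_0^{(k)})$. They obtained sharp bounds for a single $k\le m$ and intersected these when several orders were available. They left three problems open: sharp bounds from several orders, sharp bounds on skewness and kurtosis, and the general case $k>m$.

Our contributions, summarized in Table 1, are as follows.

- We find the sharp variance bounds from four moments explicitly (Theorem 1). The key fact is that every law on three non-collinear, strictly comonotone points has the largest correlation allowed by its first four marginal moments.
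- We determine the closed joint identified set of $(\bar\mu^{(2)},\bar\mu^{(3)},\bar\mu^{(4)})$ (Theorem 2).
- At higher orders, we sharpen HKT's Minkowski bound optimally using a second even order (Theorem 3). We also characterize when the classical variance bound is sharp (Theorem 4) and solve the case of a single $k>m$ (Theorem 5).

**Table 1.** Comparison with HKT. Every bound in the last column is sharp.

| Target | Available orders | HKT | This paper |
|---|---|---|---|
| $\bar\mu^{(2)}$ | 2, 3, 4 | Not sharp (Thm. 7) | Thm. 1 |
| $\bar\mu^{(3)},\bar\mu^{(4)}$ | 2, 3, 4 | Not sharp (Thms. 11, 15) | Thm. 2 |
| Skewness, kurtosis | 2, 3, 4 | Not sharp | Thm. 2 |
| $\bar\mu^{(m)}$, $m$ even | $m$ and even $k\le m/2$ | Not sharp (intersection of Thms. 16, 17) | Thm. 3, Cor. 1 |
| $\bar\mu^{(m)}$ | One $k>m$ | Only $k\le4$ | Thm. 5 |

**Related work.** Several of our tools are classical. The construction of three-point laws is a small case of the flat extension method of Curto and Fialkow [1996]. Theorem 2 uses Hilbert's theorem on ternary quartics in the way familiar from the quartic moment problem [Fialkow and Nie, 2010]. Nonnegativity and sums of squares already differ in degree six for polynomials $\varphi_1(x)+\varphi_0(y)-xy$ [Ahmadi, Dibek and Hall, 2021], so higher orders need other arguments. These start from moment duality [Isii, 1962]. Mula and Nouy [2022] develop general moment hierarchies for optimal transport.

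The closest inequality to Theorem 3 is the refined triangle inequality of Ivanisvili and Mooney [2019], which assumes that a mixed moment is known. The upper bound in Corollary 1(1) follows from their Theorem 2.1 and the Cauchy–Schwarz inequality. We determine when it is attained under marginal information, and what the sharp bound is otherwise.

## 2 Motivating Example

Suppose both arms have variance 1. The control arm has skewness 0 and kurtosis 3, as a normal law does. The treated arm has skewness 2 and kurtosis 9, as an exponential law does.

A constant effect is impossible here, because a shift preserves skewness. Nevertheless, HKT's interval for $\bar\mu^{(2)}$ is $[0,4]$, and its zero endpoint makes their upper bounds on skewness and kurtosis infinite. Theorem 1 gives the sharp interval, approximately $[0.13,\,3.87]$. In particular, the skewness and kurtosis of the ICE are bounded.

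## 3 Notation and Background

For $i\in\{0,1\}$, put $\tilde Y_i=Y_i-\mathbb E[Y_i]$, and let

$$\bar\sigma_i^{(k)}=\mathbb E[\tilde Y_i^k],\qquad \bar\mu^{(m)}=\mathbb E[(\tilde Y_1-\tilde Y_0)^m]\quad(m\ge2).$$

The *data* are the pairs $(\bar\sigma_1^{(k)},\bar\sigma_0^{(k)})$ for $k$ in a finite set $K\subset\{2,3,\dots\}$. A centered joint law is *compatible* if it reproduces the data, and we assume that one exists. Every joint law of the POs arises from a structural causal model (HKT, Lemma 2). As in HKT, the *sharp bounds* on a quantity are its infimum and supremum over the compatible laws for which it exists.

When the variances are positive, let $\sigma_i=(\bar\sigma_i^{(2)})^{1/2}$ and $Z_i=\tilde Y_i/\sigma_i$. With $\rho=\mathbb E[Z_1Z_0]$,

$$\bar\mu^{(2)}=\sigma_1^2+\sigma_0^2-2\sigma_1\sigma_0\rho\in\big[(\sigma_1-\sigma_0)^2,\ (\sigma_1+\sigma_0)^2\big].\tag{1}$$

This is HKT's interval both for $K=\{2\}$ and for $K=\{2,3,4\}$.

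Write $\gamma_i=\mathbb E[Z_i^3]$, $\kappa_i=\mathbb E[Z_i^4]$ and

$$d_i=\sqrt{\kappa_i-\gamma_i^2-1}=\|Z_i^2-\gamma_iZ_i-1\|_2 .$$

The radicand is nonnegative (Pearson's inequality), and it vanishes exactly when $Z_i$ takes two values.

For every $\gamma\in\mathbb R$ and $d\ge0$, some standardized law has skewness $\gamma$ and kurtosis $1+\gamma^2+d^2$. An example is the spectral measure of $\left(\begin{smallmatrix}0&1&0\\1&\gamma&d\\0&d&0\end{smallmatrix}\right)$ at the first basis vector.

## 4 Bounding the 2nd, 3rd, and 4th Central Moments of the ICE

In this section $K=\{2,3,4\}$ and $\sigma_1\sigma_0>0$. (If a variance is zero, the three moments are identified by the other arm.) Define

$$\Phi(\rho,s,t)=(1-\rho^2)^2+\gamma_1t+\gamma_0s-\rho\gamma_1\gamma_0+\rho st-s^2-t^2 .$$

The arguments $s$ and $t$ will stand for $\mathbb E[Z_1^2Z_0]$ and $\mathbb E[Z_1Z_0^2]$.

### 4.1 Bounds of $\bar\mu^{(2)}$

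With $\epsilon=\operatorname{sgn}(\gamma_1-\gamma_0)$, let

$$F(\theta)=\Phi\big(\cos\theta,\ \gamma_1\cos\theta-\epsilon d_1\sin\theta,\ \gamma_0\cos\theta+\epsilon d_0\sin\theta\big).\tag{2}$$

This is a trigonometric polynomial of degree four, and $F(0)=-(\gamma_1-\gamma_0)^2$. Let $\theta_+$ be its smallest nonnegative zero. Define $\theta_-$ in the same way after replacing $\gamma_0$ by $-\gamma_0$ everywhere, including in $\Phi$ and $\epsilon$.

**Theorem 1.** *The zeros $\theta_\pm$ exist and lie in $[0,\pi/2]$. The sharp bounds on the correlation of the POs are $-\cos\theta_-\le\rho\le\cos\theta_+$. Hence*

$$\sigma_1^2+\sigma_0^2-2\sigma_1\sigma_0\cos\theta_+\ \le\ \bar\mu^{(2)}\ \le\ \sigma_1^2+\sigma_0^2+2\sigma_1\sigma_0\cos\theta_- ,$$

*and this bound is sharp.*

*If $\gamma_1\ne\gamma_0$, the lower endpoint strictly improves (1) and is attained by a three-point law. If also $d_1d_0>0$, no other compatible law attains it. The same statements hold for the upper endpoint if $\gamma_1\ne-\gamma_0$.*

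For example, take $\sigma_i=1$, $\gamma_1=-\gamma_0=\sqrt2$ and $\kappa_i=3$. Then $F=(1+\rho)^2\{(1-\rho)^2-2\rho\}$ with $\rho=\cos\theta$, and the interval is $[2\sqrt3-2,\,4]$. This agrees with HKT's direct calculation for their counterexample to the sharpness of (1).

### 4.2 Bounds of $\bar\mu^{(3)}$, $\bar\mu^{(4)}$, skewness, and kurtosis

Let $\mathcal S$ be the set of $(\rho,s,t,u,v,w)\in\mathbb R^6$ for which

$$M=\begin{pmatrix}1&0&0&1&\rho&1\\0&1&\rho&\gamma_1&s&t\\0&\rho&1&s&t&\gamma_0\\1&\gamma_1&s&\kappa_1&u&v\\\rho&s&t&u&v&w\\1&t&\gamma_0&v&w&\kappa_0\end{pmatrix}\succeq0 .$$

**Theorem 2.** *(1) The closure of the set of compatible values of $(\bar\mu^{(2)},\bar\mu^{(3)},\bar\mu^{(4)})$ is the image of $\mathcal S$ under*

$$\begin{aligned}\bar\mu^{(2)}&=\sigma_1^2-2\sigma_1\sigma_0\rho+\sigma_0^2,\\ \bar\mu^{(3)}&=\sigma_1^3\gamma_1-3\sigma_1^2\sigma_0s+3\sigma_1\sigma_0^2t-\sigma_0^3\gamma_0,\\ \bar\mu^{(4)}&=\sigma_1^4\kappa_1-4\sigma_1^3\sigma_0u+6\sigma_1^2\sigma_0^2v-4\sigma_1\sigma_0^3w+\sigma_0^4\kappa_0 .\end{aligned}$$

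*The sharp bounds on these moments are their extreme values on $\mathcal S$. The sharp bounds on skewness and kurtosis are the infima and suprema of $\bar\mu^{(3)}/(\bar\mu^{(2)})^{3/2}$ and $\bar\mu^{(4)}/(\bar\mu^{(2)})^2$ on $\mathcal S\cap\{\bar\mu^{(2)}>0\}$.*

*(2) For $|\rho|<1$, put*

$$D_1=(1-\rho^2)d_1^2-(s-\rho\gamma_1)^2,\qquad D_0=(1-\rho^2)d_0^2-(t-\rho\gamma_0)^2 .$$

*Then $(\rho,s,t)$ extends to a point of $\mathcal S$ if and only if $D_1\ge0$, $D_0\ge0$ and $\Phi(\rho,s,t)+\sqrt{D_1D_0}\ge0$.*

Each moment bound is therefore one semidefinite program. Fixing $\rho$ fixes $\bar\mu^{(2)}$, so skewness and kurtosis need only an additional one-dimensional optimization. For $K=\{2,4\}$ or $\{3,4\}$, the sharp bounds follow by also optimizing over the admissible values of the missing pair.

## 5 Bounding Higher Central Moments of the ICE

### 5.1 Bounds of even-order $\bar\mu^{(m)}$ from two even orders

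Let $K=\{k,m\}$, where $k$ and $m$ are even and $q=m/k\ge2$. Write $A_i=\bar\sigma_i^{(k)}$ and $B_i=\bar\sigma_i^{(m)}$. Assume $B_i>A_i^q$, which means that $|\tilde Y_i|$ is not constant. Put $p^*=\min_i(A_i^q/B_i)^{1/(q-1)}$.

For $0<p\le p^*$, the equations

$$ph_i^k+(1-p)l_i^k=A_i,\qquad ph_i^m+(1-p)l_i^m=B_i$$

have a unique solution $h_i>l_i\ge0$. Indeed, subject to the first equation, the left side of the second increases strictly from $A_i^q$ to $p^{1-q}A_i^q$ as $l_i$ decreases from $A_i^{1/k}$ to 0. Define

$$J_\pm(p)=p(h_1\pm h_0)^m+(1-p)(l_1\pm l_0)^m .$$

**Theorem 3.** *The sharp bounds are*

$$\inf_{0<p\le p^*}J_-(p)\ \le\ \bar\mu^{(m)}\ \le\ \sup_{0<p\le p^*}J_+(p).$$

*If $A_1^q/B_1=A_0^q/B_0$, they equal the bounds $(B_1^{1/m}\mp B_0^{1/m})^m$ of HKT's Theorem 16. Otherwise both are strictly tighter.*

The case $k=2$ covers the variance together with any even $m\ge4$. For $m=2k$, which includes $K=\{2,4\}$, there is a closed form.

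**Corollary 1.** *Let $m=2k$ and $\tau_i=\sqrt{B_i-A_i^2}$.*

*(1) If $|\log(\tau_1/\tau_0)|>|\log(A_1/A_0)|$, the sharp bounds are $(\lambda_+^{1/m}\mp\lambda_-^{1/m})^m$, where $\lambda_\pm$ are the roots of*

$$\lambda^2-(B_1+B_0)\lambda+(A_1A_0+\tau_1\tau_0)^2=0 .$$

*(2) Otherwise they are $(A_1^{1/k}\mp A_0^{1/k})^m+(\tau_1^{1/k}\mp\tau_0^{1/k})^m$.*

### 5.2 Bounds of $\bar\mu^{(m)}$ from an arbitrary set of orders

Call the data *regular* if each arm has a compatible marginal law with infinite support. Let $N$ be the largest even element of $K$, with $N=0$ if there is none.

**Theorem 4.** *Assume that the data are regular.*

*(1) For every $m$, deleting the orders above $N$ leaves the sharp bounds on $\bar\mu^{(m)}$ unchanged.*

*(2) If $m\le N$, both sharp bounds are finite. If $m>N$, the upper one is $\infty$, and for odd $m$ the lower one is $-\infty$.*

*(3) Suppose $2\in K$. The lower endpoint of (1) is sharp if and only if $\mathbb E[Z_1^j]=\mathbb E[Z_0^j]$ for all $j\in K$ with $j<N$. The upper endpoint is sharp if and only if $\mathbb E[Z_1^j]=(-1)^j\mathbb E[Z_0^j]$ for those $j$.*

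For regular data, the moment bounds of Theorems 1–3 therefore stay sharp when higher odd moments are also reported.

### 5.3 Bounds of $\bar\mu^{(m)}$ from a single order $k>m$

**Theorem 5.** *Let $K=\{k\}$ with $k>m$.*

*(1) If $k$ is odd, the sharp bound is $[0,\infty]$ for even $m$ and $[-\infty,\infty]$ for odd $m$.*

*(2) If $k$ is even, put $R=(\bar\sigma_1^{(k)})^{1/k}+(\bar\sigma_0^{(k)})^{1/k}$. The sharp bound is $[0,R^m]$ for even $m$. For odd $m$ it is $[-C_{m,k}R^m,\,C_{m,k}R^m]$, where*

$$C_{m,k}=\max_{0<r\le1}\ \frac{r-r^m}{1+r}\Big(\frac{1+r}{r+r^k}\Big)^{m/k}.$$

The value $C_{3,4}=(4/27)^{1/4}$ is the constant of Pinelis [2015] and of HKT's Theorem 10.

## 6 Case Study

HKT analyze an exercise trial by Špirtović et al., whose summaries appear in HKT's Table 3:

$$(\sigma_1,\gamma_1,\kappa_1)=(5.262,\,0.915,\,3.273),\qquad(\sigma_0,\gamma_0,\kappa_0)=(4.573,\,0.648,\,3.652).$$

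Solving $F=0$ gives $\cos\theta_+\approx0.9978$ and $\cos\theta_-\approx0.9350$.

**Table 2.** Rounded plug-in bounds, without sampling uncertainty.

| Target | Orders used | HKT | Sharp |
|---|---|---|---|
| $\bar\mu^{(2)}$ | 2, 3, 4 | $[0.47,\ 96.7]$ | $[0.58,\ 93.6]$ |
| $\bar\mu^{(4)}$ | 2, 4 | $[0.33,\ 3.224\times10^4]$ | $[0.38,\ 3.222\times10^4]$ |

The lower bound on the variance rises by about 22%. The remaining width cannot be reduced using the listed moments alone.

## 7 Conclusion

We have obtained sharp bounds on the variance, third and fourth moments, skewness and kurtosis of the ICE from four marginal moments. We have also obtained sharp bounds from two even orders $k\le m/2$ and $m$, and from any single order above the target.

Some questions remain. The bounds in Theorem 2 are exact but are not in closed form. For general $K$, including two even orders with $k<m<2k$, Theorem 4 gives structural information but no formula for the endpoints.

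## References

- A. A. Ahmadi, C. Dibek and G. Hall. Sums of separable and quadratic polynomials. arXiv:2105.04766, 2021.
- R. Curto and L. Fialkow. Solution of the truncated complex moment problem for flat data. *Mem. Amer. Math. Soc.* 119, 1996.
- L. Fialkow and J. Nie. Positivity of Riesz functionals and solutions of quadratic and quartic moment problems. *J. Funct. Anal.* 258, 2010.
- N. Hashimoto, Y. Kawakami and J. Tian. Identification and bounding of central moments of causal effects using marginal moments information. UAI 2026; arXiv:2607.04957.
- D. Hilbert. Über die Darstellung definiter Formen als Summe von Formenquadraten. *Math. Ann.* 32, 1888.
- K. Isii. On sharpness of Tchebycheff-type inequalities. *Ann. Inst. Statist. Math.* 14, 1962.
- P. Ivanisvili and C. Mooney. Sharpening the triangle inequality: envelopes between $L^2$ and $L^p$ spaces. arXiv:1902.02329, 2019.
- Y. Kawakami and J. Tian. Moments of causal effects. UAI 2025.
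- Y. Kawakami and J. Tian. Identification and bounding of joint expectation over potential outcomes. arXiv:2611.07536, 2026.
- O. Mula and A. Nouy. Moment-SoS methods for optimal transport problems. arXiv:2211.10742, 2022.
- I. Pinelis. Relations between the first four moments. *Amer. Math. Monthly* 122, 2015.

## Appendix A: Proofs

The variables $x$ and $y$ refer to arms 1 and 0, respectively.

### A.1 Lemmas

**Lemma 1.** *Let $|\rho|<1$, and let $\gamma_1,s,t,\gamma_0$ be real numbers with $\Phi(\rho,s,t)=0$. There is a law $P$ on three non-collinear points, with standardized marginals, under which $xy,x^3,x^2y,xy^2,y^3$ have means $\rho,\gamma_1,s,t,\gamma_0$. It has the following properties.*

*(i) Its kurtoses are*

$$\mathbb E_P[x^4]=1+\gamma_1^2+\frac{(s-\rho\gamma_1)^2}{1-\rho^2},\qquad \mathbb E_P[y^4]=1+\gamma_0^2+\frac{(t-\rho\gamma_0)^2}{1-\rho^2}.$$

*(ii) Put*

$$(a_0,a_1,a_2,a_3)=\frac{(\rho\gamma_1-s,\ \ \gamma_1+\rho s-2t,\ \ 2s-\rho t-\gamma_0,\ \ t-\rho\gamma_0)}{1-\rho^2}.$$

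*If $a_0\neq0$, the slopes of the sides of the supporting triangle are the three roots of*

$$a_0r^3-a_1r^2+a_2r-a_3 .\tag{3}$$

*(iii) Suppose $a_0\ne0$ and these roots are positive. Let $P'$ have standardized marginals with skewnesses $\gamma_1,\gamma_0$ and kurtoses at most those of $P$. Then $\mathbb E_{P'}[xy]\le\rho$, with equality only if $P'=P$.*

*Proof. Construction.* Let $L$ be the linear functional on polynomials of degree at most three with the prescribed moments. Give $V=\operatorname{span}\{1,x,y\}$ the inner product $\langle f,g\rangle=L(fg)$. The element of $V$ whose inner products with $1,x,y$ are $(f_0,f_1,f_2)$ is

$$f_0+\frac{(f_1-\rho f_2)x+(f_2-\rho f_1)y}{1-\rho^2}.\tag{4}$$

Define self-adjoint operators on $V$ by $\langle T_1f,g\rangle=L(xfg)$ and $\langle T_0f,g\rangle=L(yfg)$. Then $T_11=x$ and $T_01=y$. The elements $T_1x$, $T_1y=T_0x$ and $T_0y$ are given by (4) with the triples $(1,\gamma_1,s)$, $(\rho,s,t)$ and $(1,t,\gamma_0)$.

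The commutator $[T_1,T_0]$ is skew-adjoint and annihilates $1$. Moreover,

$$\langle[T_1,T_0]y,x\rangle=\langle T_0y,T_1x\rangle-\|T_1y\|^2=\frac{\Phi(\rho,s,t)}{1-\rho^2}.\tag{5}$$

Since $\Phi=0$, the operators commute. Take a common orthonormal eigenbasis $e_j$, with eigenvalue pairs $(x_j,y_j)$, and let $P$ put mass $\langle1,e_j\rangle^2$ at $(x_j,y_j)$.

Then $\mathbb E_P[f]=\langle f(T_1,T_0)1,1\rangle$ for every polynomial $f$. Since $g(T_1,T_0)1=g$ for $g\in V$, this agrees with $L$ up to degree three. Thus $V$ embeds isometrically in $L^2(P)$, so the support consists of three non-collinear points.

*(i)* Apply (4) to $\mathbb E_P[x^4]=\|T_1x\|^2$ and $\mathbb E_P[y^4]=\|T_0y\|^2$.

*(ii)* Define the quadratic polynomials

$$R_1=x^2-T_1x,\qquad R_*=xy-T_1y,\qquad R_0=y^2-T_0y .$$

Each satisfies $R(T_1,T_0)1=0$, so $\mathbb E_P[R^2]=0$ and it vanishes on the support. By (4), $R_1R_0-R_*^2$ has no quartic part, and its cubic part is

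$$a_0y^3-a_1xy^2+a_2x^2y-a_3x^3.\tag{6}$$

Parametrize a side as $(x_j,y_j)+z(\xi,\eta)$, with vertices at $z=0$ and $z=1$. On this line,

$$(R_1,R_*,R_0)=z(z-1)(\xi^2,\xi\eta,\eta^2),$$

so $R_1R_0-R_*^2$ vanishes identically there. Hence (6) vanishes at $(\xi,\eta)$. If $a_0\ne0$, then $\xi\neq0$, and the three distinct slopes $\eta/\xi$ are the roots of (3).

*(iii)* Let $r_1,r_2,r_3>0$ be the roots, and set

$$f=\frac{a_2}{2a_0}R_1^2-R_1R_0+\frac{a_1}{2a_3}R_0^2+R_*^2 .$$

Here $a_2/a_0>0$, and

$$\frac{a_1a_2}{a_0a_3}=(r_1+r_2+r_3)\Big(\frac1{r_1}+\frac1{r_2}+\frac1{r_3}\Big)\ge9>1 .$$

So $f$ is a positive definite quadratic form in $(R_1,R_*,R_0)$.

The coefficient of $y$ in $R_1$ is $a_0$. Therefore $R_1=0$ expresses $y$ as a quadratic in $x$, and $R_*=0$ then becomes a cubic equation in $x$. It follows that $f\ge0$ vanishes exactly at the three support points.

The coefficient of $x$ in $R_0$ is $-a_3$. The only mixed terms of degree above two in $R_1^2$ and $R_0^2$ are thus $2a_0x^2y$ and $-2a_3xy^2$. In $f$ they cancel the mixed terms of (6). Consequently

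$$f(x,y)=\varphi_1(x)+\varphi_0(y)-bxy,$$

where $\varphi_1,\varphi_0$ are quartics with positive leading coefficients.

The support points have distinct coordinates and are comonotone. Hence

$$b(x_1-x_2)(y_1-y_2)=f(x_1,y_2)+f(x_2,y_1)>0$$

gives $b>0$. Finally,

$$0\le\mathbb E_{P'}[f]=\mathbb E_{P'}[f]-\mathbb E_P[f]\le b\,\big(\rho-\mathbb E_{P'}[xy]\big).$$

If $\mathbb E_{P'}[xy]=\rho$, then $P'$ is supported on the three points, and its means determine its weights. ∎

**Lemma 2.** *Let $k,m$ be even with $q=m/k\ge2$. Let $c(x,y)=\pm(x\pm y)^m$, with matching signs, and let $Q=\alpha'x^k+\beta'y^k$. Suppose*

$$G=\alpha x^m+\beta y^m-c-\max(Q,0)^q\ge0\quad\text{on }[0,\infty)^2 .$$

*(i) $G$ vanishes on at most two rays, and on at most one if $\alpha'\beta'\ge0$.*

*(ii) If $m=2k$ and $G$ vanishes on two rays on which $Q>0$, these rays are mirror images in the diagonal.*

*Proof. (i)* Put $g(\zeta)=G((1-\zeta)^{1/m},\zeta^{1/m})$. This function is continuous on $[0,1]$ and $C^1$ on $(0,1)$, and its zeros correspond to the zero rays.

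Write $z=r^m=\zeta/(1-\zeta)$ and $\psi(z)=G(1,z^{1/m})$. Homogeneity gives $g=(1-\zeta)\psi(z)$, so $g''=(1-\zeta)^{-3}\psi''(z)$. Except at one possible break point,

$$z^2\psi''(z)=\Big(1-\frac1m\Big)r(1\pm r)^{m-2}+\Big(1-\frac1q\Big)\alpha'\beta'r^k(\alpha'+\beta'r^k)^{q-2},$$

where the second term is omitted when $\alpha'+\beta'r^k\le0$. If $\alpha'\beta'\ge0$, then $g$ is strictly convex and nonnegative, so it has at most one zero.

Otherwise we may assume by symmetry that $\alpha'<0<\beta'$. Put $b=-\alpha'/\beta'$. Where $r^k<b$, the function $g$ is strictly convex. Where $r^k>b$, the sign of $g''$ is that of $\chi(r)-C$, for a constant $C>0$ and

$$\chi(r)=(r\pm1)^{m-2}r^{1-k}(r^k-b)^{2-q}.$$

We claim that $\chi$ strictly decreases and then strictly increases, where either part may be empty. We have

$$\frac{r\chi'}{\chi}=(m-2)\frac r{r\pm1}-(k-1)-(m-2k)\frac{r^k}{r^k-b}.$$

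For the plus sign, this expression is strictly increasing. For the minus sign, it is negative when $r<1$. When $r>1$, multiplying it by $(r-1)(r^k-b)>0$ gives

$$(k-1)r^{k+1}+(m-k-1)r^k-b(m-k-1)r-b(k-1).$$

By Descartes' rule, this polynomial changes sign exactly once on $(0,\infty)$, from negative to positive. The claim follows.

Hence $g$ is strictly convex, strictly concave and strictly convex on three consecutive, possibly degenerate, intervals. Since $g\ge0$, it has at most one zero in each closed outer interval and none inside the middle one.

*(ii)* By (i), $\alpha'\beta'<0$. Define $\bar g$ like $g$, but with $Q^2$ in place of $\max(Q,0)^2$. It is an affine function plus a function symmetric about $1/2$. For all $r>0$, the sign of $\bar g''$ is that of $(r^{1/2}\pm r^{-1/2})^{m-2}-C$. So $\bar g$ has the same three-interval shape, with a symmetric middle interval.

Neither endpoint is a zero of $g$, because $G(1,r)=G(1,0)-mr+O(r^2)$, and likewise for $G(r,1)$. Near the two zeros $\zeta'<\zeta''$ we have $\bar g=g$, so they are interior local minima of $\bar g$. One therefore lies in each convex interval, and $\zeta'<1/2<\zeta''$. It follows that $\bar g\ge0$ on both convex intervals, and also between them by concavity.

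Now $\bar g(\zeta)-\bar g(1-\zeta)=e(\zeta-1/2)$ for a constant $e$. Evaluation at $\zeta'$ gives $e\ge0$, and evaluation at $\zeta''$ gives $e\le0$. Thus $\bar g$ is symmetric. It has at most two zeros, so $\zeta''=1-\zeta'$. ∎

**Lemma 3** (moment duality; cf. Isii, 1962). *For regular data and a polynomial $c$,*

$$\sup\mathbb E[c(\tilde Y_1,\tilde Y_0)]=\inf\big\{\mathbb E[\varphi_1(\tilde Y_1)]+\mathbb E[\varphi_0(\tilde Y_0)]:\ \varphi_1(x)+\varphi_0(y)\ge c(x,y)\text{ on }\mathbb R^2\big\}.$$

*Here $\varphi_1,\varphi_0$ are polynomials with exponents in $K\cup\{0,1\}$, and $\inf\emptyset=\infty$.*

*Proof.* The inequality "$\le$" is immediate.

The data, together with the zero means, form an interior point of the convex hull of the vectors $(x^j,y^j)_{j\in K\cup\{1\}}$. Otherwise a supporting hyperplane would give a nonzero polynomial $\varphi_1(x)+\varphi_0(y)\ge0$ with mean zero under a product of two laws with infinite support. It would vanish on a product of infinite sets, which is impossible.

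The supremum is a concave function of the moment vector, with values in $(-\infty,\infty]$. If it is finite at this interior point, it is finite everywhere and has a supporting affine function there. Evaluating that function at point masses gives a feasible pair with equality. ∎

### A.2 Proofs

**Proof of Theorem 1.** It suffices to treat the supremum of $\rho$. Replacing $Z_0$ by $-Z_0$ then gives the infimum, and (1) gives the variance.

*The case $\gamma_1=\gamma_0=\gamma$.* Here $\theta_+=0$. Let $W$ be standardized, with skewness $\gamma$ and kurtosis $1+\gamma^2$. With probability $1-\delta$, take $(W,W)$. With probability $\delta$, take independent standardized variables with skewness $\gamma$ and kurtoses $1+\gamma^2+d_i^2/\delta$. The mixture matches the data and has correlation $1-\delta$, so the supremum is 1.

Negating both variables leaves $F$ unchanged. We may therefore assume $\gamma_1>\gamma_0$ from now on.

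*The case $d_1d_0>0$.* Let $\theta^*$ be the first zero of $F$ in $(0,\pi/2]$, or $\pi/2$ if there is none. For $0<\theta\le\theta^*$, take $(\rho,s,t)$ as in (2), so that $\Phi\le0$. The outer coefficients of (3) are $a_0=d_1/\sin\theta>0$ and $a_3=d_0/\sin\theta>0$.

The quantity $\Phi-(1-\rho^2)^2$ is a quadratic form in $(\gamma_1,s,t,\gamma_0)$. Multiplying these four numbers by a suitable factor in $(0,1]$ therefore makes $\Phi=0$, and it multiplies all the $a_j$ by the same factor. By Lemma 1(ii), for every $\theta\in(0,\theta^*]$ the cubic (3) has three distinct real roots. They are the slopes of a triangle carrying a law with correlation $\cos\theta$.

As $\theta\downarrow0$, both $a_1\sin^2\theta$ and $a_2\sin^2\theta$ tend to $2(\gamma_1-\gamma_0)>0$. For small $\theta$ the coefficients of (3) thus alternate in sign, and all roots are positive. The roots vary continuously, and they never vanish because $a_3>0$. So they are still positive at $\theta^*$.

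A law with weights $\pi_j>0$ on such a triangle has covariance

$$\sum_{j<j'}\pi_j\pi_{j'}(x_j-x_{j'})(y_j-y_{j'})>0 .$$

Hence $\theta^*<\pi/2$, which means that $F(\theta^*)=0$ and $\theta^*=\theta_+$.

At this zero no rescaling is needed. By Lemma 1(i), the three-point law has kurtoses $1+\gamma_i^2+d_i^2=\kappa_i$. By Lemma 1(iii), it is the unique maximizer of the correlation.

*The case $d_1d_0=0$.* Apply the preceding case with $d_i+1/n$ in place of $d_i$, and call the resulting zeros $\theta_n$. Lemma 1(iii) allows smaller kurtoses, so every law compatible with the original data has $\rho\le\cos\theta_n$.

A subsequence of $(\theta_n)$ converges to a zero $\theta_\infty\in[0,\pi/2]$ of $F$. Since $F(0)<0$, we get $0<\theta_+\le\theta_\infty$, and so $\rho\le\cos\theta_\infty\le\cos\theta_+$. Lemma 1(i) at $\theta_+$ gives a compatible three-point law attaining this value. ∎

**Proof of Theorem 2.** *(1) Bounds.* For a compatible law, let $(\rho,s,t,u,v,w)$ be the means of

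$$Z_1Z_0,\quad Z_1^2Z_0,\quad Z_1Z_0^2,\quad Z_1^3Z_0,\quad Z_1^2Z_0^2,\quad Z_1Z_0^3 .$$

Then $M$ is the Gram matrix of $(1,Z_1,Z_0,Z_1^2,Z_1Z_0,Z_0^2)$, so this point lies in $\mathcal S$. The three formulas are binomial expansions. The set $\mathcal S$ is compact, because $v^2\le\kappa_1\kappa_0$ bounds the diagonal of $M$. It remains to show that compatible laws give a dense subset of $\mathcal S$.

*Sharpness.* Hilbert [1888] proved that every nonnegative real quartic form in three variables is a sum of squares of quadratic forms. Homogenize with a variable $\omega$, so that $M$ defines a linear functional on quartic forms in $(\omega,x,y)$.

Let $\mathcal C$ be the convex cone generated by evaluations at points of the unit sphere. It has a compact base and is therefore closed. By Hilbert's theorem and separation, the functional belongs to $\mathcal C$ exactly when its moment matrix is positive semidefinite. It is an interior point when that matrix is positive definite.

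Evaluations with $\omega\ne0$ generate a dense convex subcone of $\mathcal C$, and this subcone must contain the interior. So every $M\succ0$ comes from a finitely supported law on $\mathbb R^2$.

If $d_1d_0>0$, each marginal has at least three support points. No nonzero quadratic vanishes on a $3\times3$ grid, so an independent coupling has $M\succ0$. By convexity, positive definite points are dense in $\mathcal S$.

Otherwise, say $d_1=0$. Write a point of $\mathcal S$ as a nonnegative combination of evaluations. Those with $\omega\neq0$ form a law $P$ with the required moments up to degree three. Pearson's inequality gives $\mathbb E_P[x^4]\ge\kappa_1$, so all the evaluations with $\omega=0$ have $x=0$. Thus $P$ has every required moment, except that $\kappa'=\mathbb E_P[y^4]$ may be below $\kappa_0$.

Let $P_\delta$ be a product of standardized laws with skewnesses $\gamma_1,\gamma_0$ and kurtoses $\kappa_1$ and $\kappa'+(\kappa_0-\kappa')/\delta$. Its six mixed moments are $(0,0,0,0,1,0)$. Hence $(1-\delta)P+\delta P_\delta$ matches the data, and its mixed moments tend to the given point as $\delta\downarrow0$.

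The claims on skewness and kurtosis follow by continuity on $\{\bar\mu^{(2)}>0\}$.

*(2)* Formula (4) and identity (5) hold for any value of $\Phi$. By them, $1-\rho^2$ times the Schur complement of the upper-left $3\times3$ block of $M$ is

$$\begin{pmatrix}D_1&g_1&g\\g_1&g+\Phi&g_0\\g&g_0&D_0\end{pmatrix}.$$

Here $(g_1,g,g_0)$ ranges over $\mathbb R^3$ as $(u,v,w)$ does. Positive semidefiniteness requires $D_1,D_0\ge0$ and $-\Phi\le g\le\sqrt{D_1D_0}$. Conversely, take $g_1=g_0=0$ and $g=\sqrt{D_1D_0}$. ∎

**Proof of Theorem 3.** *Reduction.* With $V_i=|\tilde Y_i|$,

$$\mathbb E[(V_1-V_0)^m]\le\bar\mu^{(m)}\le\mathbb E[(V_1+V_0)^m].$$

Conversely, let $V_1,V_0\ge0$ have the prescribed moments, and let $S$ be an independent fair sign. Then $(SV_1,\mp SV_0)$ is compatible and has $\bar\mu^{(m)}=\mathbb E[(V_1\pm V_0)^m]$. In particular, every $J_\pm(p)$ is attained. We must show that $\mathbb E[c(V_1,V_0)]\le\sup_p(\pm J_\pm(p))$ for $c=\pm(x\pm y)^m$.

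Call the data *proportional* if $A_1^q/B_1=A_0^q/B_0$. In that case $(h_0,l_0)$ is a multiple of $(h_1,l_1)$, so $J_\pm\equiv(B_1^{1/m}\pm B_0^{1/m})^m$. Minkowski's inequality finishes the proof. Assume from now on that the data are not proportional.

*Compactification.* Let $T=\{(\omega,x,y)\in[0,\infty)^3:\omega^m+x^m+y^m=1\}$. Maximize $\int c\,d\nu$ over measures $\nu$ on $T$ such that

$$\int(\omega^m,\ \omega^{m-k}x^k,\ \omega^{m-k}y^k,\ x^m,\ y^m)\,d\nu=(1,A_1,A_0,B_1,B_0).\tag{7}$$

Each admissible $(V_1,V_0)$ gives such a measure with the same objective value: project $(1,V_1,V_0)$ radially onto $T$, with weight $1+V_1^m+V_0^m$. The total mass is fixed, so a maximizer $\nu$ exists.

Since the data are not proportional, $x$ and $y$ are linearly independent in $L^m(\nu)$. Minkowski's inequality and its reverse form are therefore strict for $\nu$. This proves the strict improvement.

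*At most two atoms.* The right side of (7) is interior to the cone of possible values. Indeed, after normalization all nearby vectors satisfy $B_i>A_i^q>0$ and are realized by two-point marginals. The maximum is a finite, concave and positively homogeneous function of that vector, so it has a linear supporting function there.

Applying this function to point masses gives

$$f=H(x,y)+\eta\omega^m-\omega^{m-k}Q(x,y)\ge0\ \text{ on }[0,\infty)^3,\qquad\int f\,d\nu=0,$$

where $H=\alpha x^m+\beta y^m-c$, $Q=\alpha'x^k+\beta'y^k$ and $\eta\ge0$.

If $\eta=0$, then $H\ge0$ and $Q\le0$, so $H=0$ holds $\nu$-almost everywhere. Lemma 2(i), applied to $H$, confines $(x,y)$ to one ray. This contradicts linear independence, so $\eta>0$.

For fixed $(x,y)$, the function $f$ now has a unique minimizer $\omega\ge0$, which is positive exactly when $Q>0$. The minimum is $H-\max(C'Q,0)^q$ for a constant $C'>0$. Also $f(1,0,0)>0$. By Lemma 2(i), $\nu$ has at most two atoms.

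*Identification.* An atom of mass $n$ with $\omega>0$ corresponds to probability $n\omega^m$ at $(x,y)/\omega$. At least one atom has $\omega>0$. There must be a second atom, because $B_i>A_i^q$.

Suppose both atoms have $\omega>0$. They form a two-point law with nonconstant marginals. Since $\partial_x\partial_yc=m(m-1)(x\pm y)^{m-2}>0$ almost everywhere, an oppositely ordered pair could be improved by moving mass to the other two corners of its rectangle. So the pair is comonotone, and the maximum is $\pm J_\pm(p)$ for some $p\le p^*$.

Suppose instead that one atom has $\omega=0$. Then (7) shows that the maximum is $\pm$ times

$$(A_1^{1/k}\pm A_0^{1/k})^m+\big((B_1-A_1^q)^{1/m}\pm(B_0-A_0^q)^{1/m}\big)^m.\tag{8}$$

As $p\downarrow0$, we have $ph_i^k\le p^{1-1/q}B_i^{1/q}\to0$. Therefore $l_i^k\to A_i$ and $ph_i^m\to B_i-A_i^q$. So (8) equals $\lim_{p\downarrow0}J_\pm(p)$. ∎

**Proof of Corollary 1.** Proportional data fall under case (2), and for them $J_\pm$ is constant and equals (8). Otherwise assume by symmetry that $\tau_1/A_1>\tau_0/A_0$. The condition in case (1) then reads $A_1\tau_1>A_0\tau_0$.

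With $z=\sqrt{(1-p)/p}\in[\tau_1/A_1,\infty)$, we have $h_i^k=A_i+\tau_iz$ and $l_i^k=A_i-\tau_i/z$. Throughout this family,

$$\mathbb E[V_1^m+V_0^m]=B_1+B_0,\qquad\mathbb E[(V_1V_0)^k]=A_1A_0+\tau_1\tau_0.\tag{9}$$

Call $p$ *balanced* if $h_1l_1=h_0l_0$. The difference $(h_1l_1)^k-(h_0l_0)^k$ is affine in $z-1/z$, with slope $A_1\tau_1-A_0\tau_0$. It is negative at $z=\tau_1/A_1$, where $l_1=0<l_0$. So a balanced $p$ exists exactly in case (1).

By Lemma 2(ii), a maximizer $\nu$ whose two atoms have $\omega>0$ is balanced. In case (2), the bounds must therefore be (8), as claimed.

In case (1), write $x/y=e^{2\xi}$ for $x,y>0$. Then

$$c(x,y)=(xy)^k\,\Gamma\Big(\frac{x^m+y^m}{2(xy)^k}\Big),$$

where $\Gamma(\cosh m\xi)$ is $(2\cosh\xi)^m$ for the plus sign and $-(2\sinh\xi)^m$ for the minus sign. With $r=\tanh|\xi|$, the derivative $\Gamma'$ equals, respectively,

$$\frac{2^mr}{\sum_{j\text{ odd}}\binom mjr^j}\qquad\text{or}\qquad-\frac{2^mr^{m-1}}{\sum_{j\text{ odd}}\binom mjr^j}.$$

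Both expressions decrease in $r$, so $\Gamma$ is concave. (For the plus sign, this concavity underlies the inequality of Ivanisvili and Mooney.)

The two atoms of the balanced law give the same argument of $\Gamma$. The tangent line there bounds $c$ above by a linear combination of $x^m+y^m$ and $(xy)^k$, with equality at both atoms. By (9), the balanced $p$ is optimal.

Under the balanced law, $\max(V_1,V_0)$ is a constant multiple of $\min(V_1,V_0)$. Let $\lambda_+$ and $\lambda_-$ be their $m$-th moments. Then $J_\pm=(\lambda_+^{1/m}\pm\lambda_-^{1/m})^m$. By (9), $\lambda_++\lambda_-=B_1+B_0$ and $\sqrt{\lambda_+\lambda_-}=A_1A_0+\tau_1\tau_0$. ∎

**Proof of Theorem 4.** Apply Lemma 3 with $c=(x-y)^m$ or $c=-(x-y)^m$.

*(1)* Suppose a feasible pair has largest degree $j>\max(N,1)$. Then $j$ is odd and $j\ge3$. Let $b_1,b_0$ be its two coefficients of degree $j$.

For each $\delta\in\mathbb R$, the polynomial $\varphi_1(y+\delta)+\varphi_0(y)$ is bounded below in $y$. So $b_1+b_0=0$, and its coefficient of $y^{j-1}$ is nonnegative. That coefficient is $jb_1\delta$ plus a constant. Since $\delta$ is arbitrary, $b_1=b_0=0$, a contradiction. Hence deleting the orders above $N$ leaves the dual problem unchanged.

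*(2)* For $m\le N$, we have $|\bar\mu^{(m)}|\le(\|\tilde Y_1\|_N+\|\tilde Y_0\|_N)^m$. For $m>N$, part (1) shows that a feasible $\varphi_1$ has degree below $m$. Then $\varphi_1(x)+\varphi_0(0)\ge c(x,0)$ is impossible unless $m$ is even and $c=-(x-y)^m$. In all other cases the supremum is $\infty$.

*(3)* The lower endpoint of (1) is sharp exactly when $\inf\|Z_1-Z_0\|_2=0$.

Suppose this infimum is zero. Along a minimizing sequence the $L^N$ norms are fixed, so interpolation gives $\|Z_1-Z_0\|_j\to0$ for $2\le j<N$. The prescribed moments of those orders must therefore agree.

Conversely, suppose they agree. Let $W$ have a compatible standardized marginal law of the arm with the smaller $N$-th standardized moment. Apply Lemma 3 to the standardized data with $c=-(x-y)^2$. A feasible pair has degrees at most $N$. If $N\ge4$, its coefficients of degree $N$ are nonnegative, and if $N=2$ the two $N$-th moments coincide. In both cases,

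$$\mathbb E[\varphi_1(Z_1)]+\mathbb E[\varphi_0(Z_0)]\ge\mathbb E[\varphi_1(W)+\varphi_0(W)]\ge0 .$$

So the infimum is zero. For the upper endpoint, replace $Z_0$ by $-Z_0$. ∎

**Proof of Theorem 5.** *(1)* The data are regular. To see this, mix a standard normal law in equal parts with a centered two-point law whose $k$-th moment is $2\bar\sigma_i^{(k)}$. Theorem 4 with $N=0$ gives the claim.

*(2) Bounds.* Put $W=\tilde Y_1-\tilde Y_0$. Then $\|W\|_m\le\|W\|_k\le R$, which proves the bound for even $m$.

Let $m$ be odd. For $b,r>0$, the centered law on $\{b,-rb\}$ has $m$-th moment $b^m(r-r^m)/(1+r)$ and $k$-th moment $b^k(r+r^k)/(1+r)$. So every centered two-point law satisfies

$$\mathbb E[W^m]\le C_{m,k}\,(\mathbb E[W^k])^{m/k}.\tag{10}$$

The maximum defining $C_{m,k}$ is attained, because the expression tends to 0 as $r\downarrow0$.

As in the Skorokhod embedding, every centered law $\nu$ is a mixture of $\delta_0$ and the centered laws on pairs $a<0<b$. The mixing measure on pairs is $(b-a)\,\nu(da)\,\nu(db)/\mathbb E[\max(W,0)]$. Jensen's inequality for the concave function $z^{m/k}$ extends (10) to $\nu$. Now apply (10) to $W$ and $-W$.

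*Sharpness.* Take $\tilde Y_1=(\bar\sigma_1^{(k)})^{1/k}U$ and $\tilde Y_0=-(\bar\sigma_0^{(k)})^{1/k}U$, where $U$ is centered and $\|U\|_k=1$. For odd $m$, an extremal two-point variable $U$ and its negative attain the two endpoints. For even $m$, a fair sign attains $R^m$.

Finally, multiply both variables by $\delta^{-1/k}I$, where $I$ is an independent Bernoulli($\delta$) variable. This preserves the data and multiplies $\bar\mu^{(m)}$ by $\delta^{1-m/k}$, which tends to 0 as $\delta\downarrow0$. So the lower bound 0 is sharp for even $m$. ∎
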